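# MINIMAX LOWER BOUNDS FOR ENDOGENOUS NONPARAMETRIC REGRESSION BELOW THE UNIT ROOT

Claude

*Autonomous unpublished manuscript*

When the regressor has a unit root, endogeneity does not slow down nonparametric regression. We determine how far below unity the root can fall before every estimator loses this property. The regressor is a Gaussian AR(1) process with root $\rho\in[\rho_0,1]$, $\rho_0>0$. The regression and scale functions are restricted only near the evaluation point. The error has exponential moments, and its dependence on past shocks decays at least geometrically. We prove a pointwise minimax lower bound and attain it, up to a factor $n^{o(1)}$, without knowledge of the root or of the error's memory. With two derivatives, a fixed root $\rho<1$ and an error driven by the last $m$ shocks, the minimax rate is $n^{-\min\{2/5,\,\rho^{2m}\}+o(1)}$. If the memory decays like $\lambda^j$, no fixed root below one permits a polynomial rate, and the exogenous exponent is lost at $1-\rho\sim\tau_2\log(1/\lambda)/\log n$, where $\tau_2\approx2.309$. With constant scale and a global growth bound on the regression function, the boundary moves to $\rho^5=\lambda$.

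*AMS 2000 subject classifications:* Primary 62G08, 62C20; secondary 62M10

*Keywords and phrases:* Endogeneity, Minimax Lower Bound, Mild Integration, Nonparametric Cointegration, Occupation Density

**1. Introduction.** Nonparametric regression on an endogenous variable ordinarily calls for instruments, and is ill-posed even when they are available (Hall and Horowitz (2005)). Integrated regressors are an exception. Wang and Phillips (2009) show that the kernel estimator keeps its exogenous rate when the error depends on the shocks that drive the regressor, provided the regressor's root is equal, or local, to unity. Related results cover null recurrent chains (Karlsen, Myklebust and Tjøstheim (2007)) and fractionally integrated regressors (Wang and Phillips (2016), Duffy (2017)).

Bandi, Corradi and Wilhelm (2011), henceforth BCW, study bandwidth selection in the model

$$Y_t=f(X_t)+\alpha(X_t)\epsilon_t, \tag{1}$$

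with $f$ and $\alpha$ locally twice differentiable. They aim at the rate $\gamma^{-2/5}$, up to a logarithm, where $\gamma$ is the order of the occupation density. They also want the user to be free of any decision about stationarity. After their Theorem 5, which allows endogeneity, they state that its conclusions extend to all autoregressive roots of modulus at most one.

For the kernel estimator, that extension fails. If $X_t=\rho X_{t-1}+\eta_t$ with standard normal shocks and $\epsilon_t=\eta_t$, then $E[\epsilon_t|X_t=x]\to(1-\rho^2)x$. For $x\neq0$, this bias exceeds $\gamma^{-2/5}$ once $1-\rho\gg n^{-1/3}$. Duffy (2020, Remark 2.3 of the arXiv version) remarks that estimation remains possible when $\rho\to1$ and is subject to endogeneity bias when $\rho<1$ is fixed. His kernel regression theory for mildly integrated regressors, like that of Duffy and Kasparis (2021), concerns predictive regressions. This leaves open whether some other estimator can deliver what BCW intended, and for which roots. We know of no earlier lower bound for this question.

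Our answer has three parts. First, let $\nu_j$ measure the dependence of the error on the $j$th most recent shock, and let $r_j=\rho^{2j}$. We show that, up to a factor $n^{o(1)}$, no estimator of $f(x)$ has worst-case error smaller than

$$\gamma^{-2/5}+\sup_{j:\,r_j<1/2}\nu_j^{1-2r_j}\gamma^{-r_j}.$$

The bound holds for errors that are bounded functions of finitely many shocks, and for a known root. It therefore limits every bandwidth rule and every bias correction.

Second, for Gaussian AR(1) regressors and short-memory errors with exponential moments, we attain the bound with one estimator, from the stationary region up to the unit root. This identifies the roots at which the exogenous exponent survives. For geometric memory, they extend to a distance of order $1/\log n$ from unity, and we find the exact constant. For errors with four moments that depend on $\eta_t,\ldots,\eta_{t-m_0}$, as in BCW, a fixed root is admissible exactly when $\rho^{2m_0+2}\ge8/15$.

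Third, we show that these limits stem from the local nature of BCW's assumptions. If $\alpha$ is constant and $f$ has polynomial growth, then an explicit correction restores the exogenous exponent at some fixed roots. We find the sharp boundary in that case as well.

Several ingredients are borrowed. Recent shocks act as control variables, as in Newey, Powell and Vella (1999) and Imbens and Newey (2009). The latter note that the $R^2$ of a Gaussian first stage affects the convergence rates of their estimators. The obstruction is a form of the limited overlap studied by Khan and Tamer (2010). We also use the random rough functions of Robins and Ritov (1997), and the thresholding of Donoho and Johnstone (1994).

Section 2 states the model and the lower bound, and Section 3 constructs the estimator. Section 4 derives the admissible roots. Section 5 treats global restrictions. Appendix A contains the proofs.

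**2. The Lower Bound.** We observe $(X_t,Y_t)$, $t=1,\ldots,n$, from (1), where

$$X_t=\rho X_{t-1}+\eta_t,\qquad X_0=0.$$

Fix $x\in\mathbb R$, $s>0$, $A\ge4$ and $\rho_0,\lambda_0\in(0,1)$. Write $\mathcal D_x=[x-1,x+1]$ and $\varsigma=s/(2s+1)$. BCW's smoothness corresponds to $s=2$.

ASSUMPTION 1. (i) The shocks $\zeta_t=(\eta_t,\omega_t)$, $t\in\mathbb Z$, are iid, with $\eta_t\sim N(0,\sigma^2)$ and $\omega_t$ arbitrary. Moreover, $\rho\in[\rho_0,1]$ and $\sigma\in[1/A,A]$.

(ii) The functions $f$ and $\alpha$ are measurable. On $\mathcal D_x$, their derivatives of orders $0,\ldots,\lceil s\rceil-1$ are bounded by $A$, and the last is Hölder with exponent $s-\lceil s\rceil+1$ and constant $A$.

(iii) The error $\epsilon_t=g(\zeta_t,\zeta_{t-1},\ldots)$ has mean zero. Let $\mathcal G_{t,j}=\sigma(\zeta_t,\ldots,\zeta_{t-j+1})$, with $\mathcal G_{t,0}$ trivial, and let

$$d_{t,j}=E[\epsilon_t|\mathcal G_{t,j}]-E[\epsilon_t|\mathcal G_{t,j-1}].$$

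Then $\|d_{t,j}\|_q\le Aq\nu_j$ for all $j,q\ge1$, where $1=\nu_1\ge\nu_2\ge\cdots\ge0$ and $\nu_j\le A\lambda_0^{j-1}$.

Part (iii) covers functions of finitely many shocks and ARMA errors, when they have exponential moments. The function $g$ need not be smooth. We do not normalize the variance of $\epsilon_t$, since a constant factor can be moved into $\alpha$.

Let $\mathcal P(\rho,\sigma,\nu)$ denote the set of models satisfying Assumption 1 with the given parameters, which may depend on $n$. Define

$$\gamma=\max\{\sqrt n,\;n\sqrt{1-\rho^2}\},\qquad r_j=\rho^{2j},\qquad e_n=\sup_{j:\,r_j<1/2}\nu_j^{1-2r_j}\gamma^{-r_j}.$$

An empty supremum is zero, so $e_n=0$ at the unit root. We also write

$$V_{t,j}=\sum_{i=0}^{j-1}\rho^i\eta_{t-i},\qquad v_j=Var(V_{t,j}).$$

THEOREM 1. *There are constants $c,C>0$ such that, for all large $n$, all $(\rho,\sigma,\nu)$ allowed by Assumption 1, and every estimator $\tilde f$,*

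$$\sup_{\mathcal P(\rho,\sigma,\nu)}P\left(|\tilde f-f(x)|\ge c\max\Big\{\gamma^{-\varsigma},\ \sup_{j:\,r_j<1/2}\nu_j^{1-2r_j}\gamma^{-r_j}e^{-C\sqrt{r_j\log n}}\Big\}\right)\ge\frac14 .$$

*This remains true if $\epsilon_t$ must be a bounded function of finitely many of $\eta_t,\eta_{t-1},\ldots$ alone and, in addition, either one of the following is imposed:*

*(a) $f$ and $\alpha$ are $C^\infty$ on $\mathbb R$ and vanish outside $\mathcal D_x$, and $\alpha$ is known, with $\alpha(x)>0$;*

*(b) $\alpha\equiv1$ and $f$ is $C^\infty$ on $\mathbb R$.*

The second term arises as follows. Given that $X_t$ is near $x$, the variance of $V_{t,j}$ shrinks by the factor $r_j$. A tail event of $V_{t,j}$ with probability $u$ is thus seen near $x$ with frequency about $u^{1/r_j}$. Shifting the error by $\nu_j$ on that event goes unnoticed if $\gamma\nu_j^2u^{1/r_j}$ is small. Yet the shift moves the mean of the error by $\nu_ju$, and this amount must be attributed to $f$.

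REMARK 1. *In (b), $f$ is subject to no bound outside $\mathcal D_x$, just as in BCW. For estimators that use $Y_t$ only when $X_t\in\mathcal D_x$, the proof gives the same lower bound with $\alpha\equiv1$ and $f$ uniformly bounded.*

**3. A Data-Driven Estimator.** The invariant density of the regressor, up to a constant, is

$$p(y)=e^{-\theta y^2/2},\qquad \theta=(1-\rho^2)/\sigma^2 .$$

Conditioning on $X_t$ distorts the law of the last $j$ shocks, and the weight

$$W_{t,j}=\rho^j\,p(X_t)/p(X_{t-j})$$

undoes the distortion. Its variance is infinite when $r_j<1/2$. We therefore split the weighted kernel estimator by bandwidth, by lag and by the position of the lagged regressor, and threshold each piece.

Put $\ell=\log n$, $J=\lceil\ell^2\rceil$ and $M=\lceil\ell^3\rceil$. Let $K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\ldots,\lceil s\rceil-1$, and let $K_h=K(\cdot/h)/h$. For $h$ in $\mathcal H=\{2^{-i}:0\le i\le\lceil\log_2n\rceil\}$, set

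$$\kappa_1(y)=K(y-x),\qquad \kappa_h(y)=K_h(y-x)-K_{2h}(y-x)\quad(h<1).$$

Let $\chi\ge0$ be a $C^\infty$ function supported on $[-1,1]$ whose translates $\chi_k=\chi(\cdot-k)$, $k\in\mathbb Z$, sum to one. Let $F_k(z)=E\chi_k((z-\eta_1)/\rho)$. For $1\le j\le J$ and $|k|\le M$, define

$$U_{t,jk}=W_{t,j}\,\chi_k(X_{t-j})-W_{t,j-1}\,F_k(X_{t-j+1}),$$

$$w_{jk}=\exp\left\{\frac{\theta(|k|+1)^2}{2}\right\},\qquad Q_{jk}=\exp\left\{-\frac{(|k|-|x|-2)_+^2}{2v_j}\right\}.$$

We add the index $(j,k)=(0,0)$, for which $U_{t,00}=w_{00}=Q_{00}=1$. Put $S_{jk}=w_{jk}Q_{jk}^{1/2}$.

A hat on any of these quantities means that $(\rho,\sigma)$ is replaced by its least squares estimate. Define

$$\hat L=\frac12\sum_{t=J+1}^n\frac{1\{X_t\in\mathcal D_x\}}{\hat p(X_t)},\qquad \hat b_{hjk}=\frac1{\hat L}\sum_{t=J+1}^n\frac{\kappa_h(X_t)\hat U_{t,jk}Y_t}{\hat p(X_t)},\qquad \hat T_{hjk}=\frac{\ell^{17}\hat S_{jk}}{\sqrt{h\hat L}},$$

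and

$$\hat f(x)=\sum_{h,j,k}\operatorname{sign}(\hat b_{hjk})\big(|\hat b_{hjk}|-\hat T_{hjk}\big)_+ . \tag{2}$$

We set $\hat f(x)=0$ if these expressions are undefined.

THEOREM 2. *There is a constant $C$ such that, for every $\delta>0$,*

$$P\left(|\hat f(x)-f(x)|>(\log n)^C\gamma^{-\varsigma}+n^\delta e_n\right)\to0$$

*uniformly over all models satisfying Assumption 1, and hence over $\rho$, $\sigma$ and $\nu$.*

Together, Theorems 1 and 2 show that the minimax rate under Assumption 1 is $n^{o(1)}(\gamma^{-\varsigma}+e_n)$.

REMARK 2. *The estimator uses neither $\nu$ nor $\alpha$, and it needs only an upper bound on $s$. Following BCW, we use an empirical occupation density as the sample size. The purpose of (2) is to show that Theorem 1 is sharp. Its logarithmic factors have not been tuned for practical use.*

**4. The Admissible Roots.** We say that a sequence of model classes has *minimax exponent* $a$ if two things hold for every $\delta>0$. Some estimator has error at most $n^{-a+\delta}$ with probability tending to one uniformly. For all large $n$, every estimator has error at least $n^{-a-\delta}$ with worst-case probability at least $1/4$.

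Define

$$\mathcal R(\tau)=\inf_{0<r<1/2}\left\{r+\frac{(1/2-r)\log(1/r)}{\tau}\right\},\qquad \tau_s=\min_{0<r<\varsigma}\frac{(1/2-r)\log(1/r)}{\varsigma-r}.$$

Numerically, $\tau_2\approx2.309$.

COROLLARY 1. *Consider the classes $\mathcal P(\rho,\sigma,\nu)$. In (b)–(d), let $\nu_j=\lambda^{j-1}$ for a fixed $\lambda\in(0,\lambda_0]$.*

*(a) If $\rho<1$ and $m$ are fixed and $\nu_j=1\{j\le m\}$, the minimax exponent is $\min\{\varsigma,\rho^{2m}\}$.*

*(b) If $\rho<1$ is fixed, every estimator has error at least $c(\log n)^{-\log\lambda/(2\log\rho)}$ with worst-case probability at least $1/4$, for large $n$.*

*(c) If $(1-\rho_n)\log n\to\tau\log(1/\lambda)$ with $0<\tau<\infty$, the minimax exponent is $\min\{\varsigma,\mathcal R(\tau)\}$. It equals $\varsigma$ if, and only if, $\tau\le\tau_s$.*

*(d) If $\tau<\tau_s$, the error of (2) is $O_p((\log n)^C\gamma^{-\varsigma})$ uniformly over*

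$$1-\frac{\tau\log(1/\lambda)}{\log n}\le\rho\le1 .$$

Part (d) gives the indifference to the root that BCW sought, on an interval far wider than the $n^{-1/3}$ neighborhood of unity in Section 1. By (c), the interval cannot be widened past $\tau_s$.

BCW's Assumption 3(iii) requires finite memory but only four moments. The number of moments enters the exponent.

THEOREM 3. *Fix $\rho\in[\rho_0,1)$, $m\ge1$ and $q>2$, with $m$ and $q$ known. Replace Assumption 1(iii) by*

$$\epsilon_t=g(\zeta_t,\ldots,\zeta_{t-m+1}),\qquad E\epsilon_t=0,\qquad\|\epsilon_t\|_q\le A.$$

*Then the minimax exponent is $\min\{\varsigma,(1-1/q)\rho^{2m}\}$. The lower bound survives the restrictions listed in Theorem 1.*

In BCW's setting $s=2$, $q=4$ and $m=m_0+1$, so the exponent is

$$\min\left\{\tfrac25,\ \tfrac34\rho^{2m_0+2}\right\}.$$

For instance, with $\rho=0.9$ and $m_0=4$ it is about $0.26$.

**5. Global Restrictions.** Observations far from $x$ carry information about the shocks that are rarely seen near $x$. They become usable once $f$ and $\alpha$ are restricted on the whole line.

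THEOREM 4. *Fix $\rho\in[\rho_0,1)$, and let Assumption 1 hold with $\nu_j=\lambda^{j-1}$, where $\lambda$ and $s$ are known. Suppose also that $\alpha\equiv1$ and $|f(y)|\le A(1+|y|)^A$ for all $y$. Then the minimax exponent is*

$$\min\left\{\varsigma,\ \frac12\Big(1-\frac{\log\rho}{\log\lambda}\Big)_+\right\}.$$

*It equals $\varsigma$ if, and only if, $\rho^{2s+1}\ge\lambda$.*

The estimator here is a kernel average with an additive correction. Let $\bar p=p/\int p$, $h=n^{-1/(2s+1)}$ and $m=\lceil\log n/(2\log(1/\lambda))\rceil$. Put

$$H(y)=\int_{-\infty}^y\{K_h(u-x)-\bar p(u)\}\,du,$$

$$\Gamma_t=\frac{K_h(X_t-x)-\theta\rho^{-m}(X_{t-m}-\rho^mX_t)H(X_t)}{\bar p(X_t)}. \tag{3}$$

We estimate $f(x)$ by $(n-m)^{-1}\sum_{t>m}\hat\Gamma_tY_t$. The correction comes from Gaussian integration by parts, as in Stein (1981).

## APPENDIX A: PROOFS

The constants $c$ and $C$ depend only on quantities that are held fixed. We write "w.h.p." for "with probability tending to one, uniformly over the class". We shall use

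$$\theta v_j=1-r_j,\qquad \sigma^2\le v_j\le\sigma^2j,\qquad \sum_{t=1}^nv_t^{-1/2}\le C\gamma . \tag{4}$$

The last bound follows from $v_t\ge c\min\{t,(1-\rho^2)^{-1}\}$.

PROOF OF THEOREM 1. *Step 1: an auxiliary experiment.* Let the $\omega_t$ be independent of the $\eta_t$, with density $\cos^2(\pi u/2)$ on $[-1,1]$. Suppose that we observe $X_1,\ldots,X_n$, together with $\omega_t+\Delta_t$ whenever $X_t\in\mathcal D_x$. Under the null, $\Delta_t=0$. Under the alternative,

$$\Delta_t=f_1(X_t)+\epsilon_t',$$

where $\epsilon'_t$ is a centered function of finitely many of $\eta_t,\eta_{t-1},\ldots$.

The square root of the density of $\omega_t$ has a derivative with squared $L^2$ norm $\pi^2/4$. A shift by $\Delta$ thus has squared Hellinger distance at most $\pi^2\Delta^2/4$. Conditioning on the $\eta_t$, we find that the total variation distance between the hypotheses satisfies

$$TV^2\le3\sum_{t=1}^nE\big[\Delta_t^2\,1\{X_t\in\mathcal D_x\}\big]. \tag{5}$$

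If $TV\le1/4$, every test errs with probability at least $3/8$ under one of the hypotheses.

*Step 2: two alternatives.* Let $c_1>0$ be a small constant. First take $\epsilon'_t=0$ and $f_1(y)=c_1h^s\chi((y-x)/h)$, with $h=\gamma^{-1/(2s+1)}$. By (4), the right side of (5) is at most $Cc_1^2h^{2s+1}\gamma=Cc_1^2$. Since $\chi(0)=1$, we have $f_1(x)=c_1\gamma^{-\varsigma}$.

Next fix $j$ with $r_j<1/2$. If $\gamma\nu_j^2<1$, then $\nu_j^{1-2r_j}\gamma^{-r_j}\le\gamma^{-1/2}$, and the first alternative suffices. Otherwise, define

$$u=\sqrt{2\log(\gamma\nu_j^2)},\qquad z=|x|+1+u\sqrt{r_jv_j},\qquad \Pi=P(V_{t,j}\ge z),$$

and take

$$\Delta_t=c_1\nu_j1\{V_{t,j}\ge z\},\qquad f_1\equiv c_1\nu_j\Pi,\qquad\epsilon'_t=\Delta_t-f_1 .$$

The increments $d_{t,i}$ of $\epsilon'_t$ are bounded by $c_1\nu_j\le\nu_i$ for $i\le j$, and vanish for $i>j$. Hence $\omega_t+\epsilon'_t$ satisfies Assumption 1(iii).

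For $t\ge j$, the law of $V_{t,j}$ given $X_t=y$ is normal with mean $yv_j/v_t$ and variance $v_j(1-v_j/v_t)\le r_jv_j$. It follows that

$$P(X_t\in\mathcal D_x,\ V_{t,j}\ge z)\le Cv_t^{-1/2}e^{-u^2/2}. \tag{6}$$

The right side of (5) is therefore at most $3c_1^2\nu_j^2(j+C\gamma e^{-u^2/2})$. This is at most $Cc_1^2$, because $j\nu_j^2$ is bounded.

A standard normal variable exceeds $a\ge0$ with probability at least $(2\pi)^{-1/2}e^{-(a+1)^2/2}$. Thus

$$\Pi\ge c\exp\{-r_ju^2/2-Cu\sqrt{r_j}\}. \tag{7}$$

As $u^2\le2\log n$, we obtain

$$f_1(x)\ge c\,\nu_j^{1-2r_j}\gamma^{-r_j}e^{-C\sqrt{r_j\log n}}.$$

Choose $c_1$ so that $TV\le1/4$ for both alternatives, and choose $j$ to attain the supremum in the theorem within a factor of two.

*Step 3: embedding in (1).* Under the null, read $f_1=0$ and $\epsilon'_t=0$. In both (a) and (b) we take $\epsilon_t=\omega_t+\epsilon'_t$.

For (a), let $\alpha=c_0\chi(\cdot-x)$ with $c_0$ small, and let $f=\alpha f_1$. Then $Y_t=\alpha(X_t)(\omega_t+\Delta_t)$ is a function of the auxiliary data. The two values of $f(x)$ differ by $c_0f_1(x)$. An estimator with error below one third of this difference identifies the hypothesis, so Step 1 gives the bound with probability $3/8$.

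For (b), keep $n$ fixed and let $N\to\infty$. Partition $[-N,N]\setminus\mathcal D_x$ into finitely many intervals of length at most $1/N$. Let $f_2$ take independent $N(0,N^2)$ values on these intervals, tapered smoothly to zero on a fraction $1/N$ of each, and let it vanish elsewhere. Put $f=f_1+f_2$.

With probability tending to one, the $X_t$ outside $\mathcal D_x$ lie in the untapered parts of distinct intervals. Given the shocks, their responses are then within $O(n/N)$, in total variation, of independent $N(0,N^2)$ variables. The two mixtures over $f_2$ are thus at distance at most $1/4+o(1)$. Since $f_2$ vanishes on $\mathcal D_x$, the bound follows with probability $3/8-o(1)$.

It remains to eliminate $\omega_t$. Split $\mathbb R$ into $N$ cells that are equally likely under the law of $\eta_t$. Let $\Omega$ be constant on each cell, with independent values distributed as $\omega_t$, and let $\bar\Omega$ be the average of these values. Replace $\omega_t$ by $\Omega(\eta_t)-\bar\Omega$, and $f_1$ by $f_1+\bar\Omega$.

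Except with probability $n^2/N$, the shocks $\eta_1,\ldots,\eta_n$ occupy distinct cells. The law of the data, averaged over $\Omega$, therefore changes by $o(1)$. Also $\bar\Omega\to0$ in probability, so Assumption 1 holds with prior probability tending to one, and $f(x)$ changes by $o_p(1)$. The bound persists with probability $3/8-o(1)>1/4$. Q.E.D.

Two lemmas prepare the proof of Theorem 2. Let $\mu$ be the $\sigma$-finite law of $(X_{t-J},\zeta_{t-J+1},\ldots,\zeta_t)$ under which $X_{t-J}$ has density $p$, and the shocks are independent of it with their usual law. For a function $G$ of this vector, $G_t$ is its value at time $t$ and $\mu(G)$ is its integral. We drop the index $t$ where no confusion arises.

By (4), the actual density of $X_{t-J}$ is at most $v_{t-J}^{-1/2}p$. Consequently,

$$\sum_{t=J+1}^nE|G_t|\le C\gamma\,\mu(|G|). \tag{8}$$

The $i$-step transition density of the regressor is $p(z)\Psi_i(y,z)$, where

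$$\Psi_i(y,z)=\frac1{\sqrt{2\pi v_i}}\exp\left\{\frac{2\rho^iyz-\rho^{2i}(y^2+z^2)}{2v_i}\right\}. \tag{9}$$

LEMMA 1. *We have $\mu=\int p(y)P_y\,dy$, where $P_y$ is a probability law, with expectation $E_y$, such that for $j\le J$:*

*(a) $X_{t-j}=Z_j(y):=(y-V_j)/\rho^j$, and this variable has law $N(\rho^jy,v_j)$;*

*(b) the restriction of $P_y$ to $\mathcal G_j$ has density $1/W_j$ with respect to $P$;*

*(c) for bounded $\phi$ and $j\ge1$, $E_y[W_j\phi(X_{t-j})|\mathcal G_{j-1}]=W_{j-1}\tilde\phi(X_{t-j+1})$, where $\tilde\phi(z)=E\phi((z-\eta_1)/\rho)$.*

PROOF. Change variables from $X_{t-J}$ to $y=\rho^JX_{t-J}+V_J$. The density of $\mu$ with respect to $dy\otimes P$ becomes $\rho^{-J}p(Z_J)=p(y)/W_J$.

Invariance of $p$ means that $E[\rho^{-1}p((z-\eta_1)/\rho)]=p(z)$. Since $Z_j=(Z_{j-1}-\eta_{t-j+1})/\rho$, the sequence $1/W_j$ is a $P$-martingale started at one. This proves (b). Part (c) follows from (b) and the same recursion. The law in (a) follows from the symmetry of (9). Q.E.D.

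By (c), $U_{jk}$ is $W_j\chi_k(X_{t-j})$ minus its conditional mean given $\mathcal G_{j-1}$. For $y\in\mathcal D_x$, the event $\{|X_{t-j}-k|\le1\}$ has $P_y$-probability at most $Q_{jk}$, and $W_j\le w_{jk}$ on it. Thus, for $j\ge1$ and $y\in\mathcal D_x$,

$$E_y[U_{jk}|\mathcal G_{j-1}]=0,\qquad E_y|U_{jk}|\le2,\qquad E_yU_{jk}^2\le S_{jk}^2. \tag{10}$$

Let $\mathcal E_t=\{\max_{0\le i\le J}|X_{t-i}|\le M\}$. Lemma 1(a) gives

$$\mu(\{|X_t|\le\ell\}\setminus\mathcal E_t)\le Ce^{-c\ell^4}. \tag{11}$$

By (8), w.h.p. $\mathcal E_t$ holds at every $t>J$ with $|X_t|\le\ell$. Let $G^0$ be the multiple of $1\{X_t\in\mathcal D_x\}1_{\mathcal E_t}/p(X_t)$ that has $\mu(G^0)=1$, and put $L=\sum_{t>J}G_t^0$.

LEMMA 2. *(a) If $G$ vanishes outside $\mathcal E$, then*

$$E\Big(\sum_{t>J}G_t-\mu(G)L\Big)^2\le C\ell^{13}\gamma\,\mu(G^2).$$

*(b) W.h.p., $L\ge\gamma/\ell^4$.*

*(c) W.h.p., $|\hat\rho-\rho|+|\hat\sigma-\sigma|\le\ell^2/\sqrt n$.*

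PROOF. (a) Suppose first that $\mu(G)=0$. By (8), the pairs $(t,t')$ with $|t'-t|\le J+M^2$ contribute at most $CM^2\gamma\mu(G^2)$ to the second moment.

Now let $i=t'-J-t>M^2$. The function $\bar G(z)=E[G_{t'}|X_{t'-J}=z]$ is supported on $[-M,M]$ and satisfies $\int\bar Gp=0$. The inequality between arithmetic and geometric means gives $v_i\ge\sigma^2i\rho^i$. For $|y|,|z|\le M$, (9) then yields

$$|\Psi_i(y,z)-(2\pi v_i)^{-1/2}|\le CM^2/i.$$

Hence $|E[G_tG_{t'}]|\le CM^2i^{-1}\mu(|G|)E|G_t|$. By (8), these pairs contribute at most $CM^2\ell\gamma\mu(|G|)^2$. Since $\mu(\mathcal E)\le2M$, we have $\mu(|G|)^2\le2M\mu(G^2)$. The total is at most $CM^3\ell\gamma\mu(G^2)$.

For general $G$, apply this bound to $G-\mu(G)G^0$, whose square has integral at most $CM\mu(G^2)$.

(b) We use a discrete Tanaka formula. Let $\iota_t=\operatorname{sign}(X_{t-1})$, with the sign of zero taken as one. Put $\Lambda_t=|X_t|-\iota_tX_t\ge0$ and $B_i=\sum_{t\le i}\iota_t\eta_t$. Then $B$ is a Gaussian random walk, and

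$$\sum_{t\le i}\Lambda_t=|X_i|+(1-\rho)\sum_{t<i}|X_t|-B_i . \tag{12}$$

We claim that $\sum_{t\le n}\Lambda_t\ge\gamma/\ell^3$ w.h.p. If $\gamma\le\ell^2\sqrt n$, this holds because the sum is at least $\max_{i\le n}(-B_i)$, which exceeds $\sqrt n/\ell$ w.h.p.

Otherwise $\gamma=n\sqrt{1-\rho^2}$, and $v_t\ge c/(1-\rho)$ for $t\ge n/2$. Each such $|X_t|$ exceeds $(1-\rho)^{-1/2}/\ell$ with probability $1-O(1/\ell)$. By Markov's inequality, w.h.p. at least $n/4$ of those with $t<n$ do so. The middle term of (12) at $i=n$ is then at least $\gamma/(6\ell)$, which dominates $B_n=O_p(\sqrt n)$. This proves the claim.

If $\Lambda_t\ne0$, then $|X_t|+\rho|X_{t-1}|=|\eta_t|$ and $\Lambda_t\le2|\eta_t|$. Hence $\mu(\Lambda)+\mu(\Lambda^2)\le C$. W.h.p., all $|\eta_t|\le\ell$, so the first $J$ terms sum to at most $2J\ell$ and the remaining ones equal $\Lambda_t1_{\mathcal E_t}$. Part (a), applied to $\Lambda1_{\mathcal E}$, gives $CL\ge\gamma/\ell^3-O_p(\ell^7\sqrt\gamma)$. This implies (b).

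(c) Let $R=\sum_{t\le n}X_{t-1}^2$ and $N=\sum_{t\le n}X_{t-1}\eta_t$. Since $4R\ge\sum_{t<n}\eta_t^2$ and $ER\le Cn^2$, w.h.p. $cn\le R\le n^3$.

For every $u$, $E\exp(uN-u^2\sigma^2R/2)=1$. Thus, w.h.p., $uN\le\ell+u^2\sigma^2R/2$ for all $u=\pm2^{-i}$ with $0\le i\le2\log_2n$. Taking $1\le|u|\sqrt R<2$ gives $|N|\le C\ell\sqrt R$. The claim follows from $\hat\rho-\rho=N/R$ and $n\hat\sigma^2=\sum_{t\le n}\eta_t^2-N^2/R$. Q.E.D.

PROOF OF THEOREM 2. Fix $\delta>0$ with $2\delta<\min\{\rho_0^2,1/2-\varsigma\}$, and put

$$\psi=\gamma^{-\varsigma}+\gamma^{2\delta}e_n.$$

It suffices to show that the error is at most $\ell^C\psi$ w.h.p., with $C$ independent of $\delta$. Multiplicative constants that depend on $\delta$ are absorbed in a factor $\ell$.

*Step 1: truncation.* Let

$$\bar d_j=d_j1\{|d_j|\le\nu_j\ell^2\},\qquad\bar\epsilon=\sum_{j\le J}\bar d_j,\qquad\bar Y_t=f(X_t)+\alpha(X_t)\bar\epsilon_t.$$

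Assumption 1(iii) implies that $E|d_j-\bar d_j|$ and $E|\epsilon-\bar\epsilon|$ are $O(e^{-c\ell^2})$. So, w.h.p., $|Y_t-\bar Y_t|\le1/n$ whenever $X_t\in\mathcal D_x$. Moreover, $\sum_{i=j}^J|\bar d_i|\le2\ell^4\nu_j$.

Let $m$ be the largest $j\le J$ with $r_j\ge2\delta$, and let $\epsilon'=\sum_{j\le m}\bar d_j$. If $m<J$, then $r_{m+1}<2\delta$, and the definition of $e_n$ gives $\nu_{m+1}\le\gamma^{2\delta}e_n$. In all cases,

$$|\bar\epsilon-\epsilon'|\le2\ell^4\psi. \tag{13}$$

Define the population coefficients

$$b_{hjk}=\int\kappa_h(y)\,E_y\big[U_{jk}\{f(y)+\alpha(y)\epsilon'\}\big]\,dy .$$

*Step 2: the coefficients sum to $f(x)$.* By (10), $b_{hjk}=0$ for $j>m$. For $1\le j\le m$, we have $\sum_{k\in\mathbb Z}U_{jk}=W_j-W_{j-1}$. By Lemma 1, the omitted terms $|k|>M$ have total $L^1(P_y)$ norm at most

$$2P(|y-V_j|\ge\sqrt{2\delta}\,M)=O(n^{-2}).$$

The sums over $j$ and $h$ telescope. Also $E_yW_m=1$ and $E_y[W_m\epsilon']=E\epsilon'=O(1/n)$. Therefore

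$$\sum_{h,j,k}b_{hjk}=f(x)+O(n^{-s}+n^{-1}). \tag{14}$$

*Step 3: size of the coefficients.* Let $1\le j\le m$ and $\phi=\sum_{i=j}^m\bar d_i$. By (10), $b_{hjk}=\int\kappa_h\alpha B$, where

$$B(y)=E_y[U_{jk}\phi]=E\left[\phi\,\frac{W_j\chi_k(Z_j)-W_{j-1}F_k(Z_{j-1})}{W_m}\right].$$

We differentiate the last expression in $y$, up to $\lceil s\rceil$ times, with the shocks held fixed. For $i\le m$, the function $Z_i(y)$ is affine with slope at most $(2\delta)^{-1/2}$, and

$$W_i/W_m=\rho^{i-m}\exp\{\theta(Z_i^2-Z_m^2)/2\}.$$

Let $D=W_j1\{|Z_j-k|\le1\}$. By Lemma 1(b) and (c), $B$ and its derivatives are bounded on $\mathcal D_x$ by

$$C_\delta\|\phi\|_\infty\,E_y\Big[\big(D+E_y[D|\mathcal G_{j-1}]\big)\big(1+|Z_{j-1}|+|Z_j|+|Z_m|\big)^{\lceil s\rceil}\Big].$$

Apply Hölder's inequality with exponents $1/(1-\delta)$ and $1/\delta$. The first factor has norm at most $2w_{jk}Q_{jk}^{1-\delta}$. By Lemma 1(a), the second has norm at most $C_\delta\ell^{\lceil s\rceil}$. These bounds are uniform in $y$, which also justifies the differentiation.

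For any function on $\mathcal D_x$, its integral against $\kappa_h$ is at most $Ch^s$ times its Hölder norm of order $s$. We conclude that

$$|b_{hjk}|\le\ell^Ch^s\nu_j\,w_{jk}Q_{jk}^{1-\delta},\qquad |b_{h00}|\le\ell^Ch^s. \tag{15}$$

The second bound comes from the same argument with $B(y)=E[\epsilon'/W_m]$.

*Step 4: estimation error.* Let $G=\kappa_h(X_t)U_{t,jk}\bar Y_t/p(X_t)$. From (10) and (13),

$$\mu(G^2)\le C\ell^8S_{jk}^2/h,\qquad \mu(|G|)\le C\ell^4,\qquad|\mu(G)-b_{hjk}|\le C\ell^4\psi .$$

There are $O(\ell^6)$ triples $(h,j,k)$. Apply Lemma 2(a) to $G1_{\mathcal E}$, followed by Chebyshev's inequality, a union bound and Lemma 2(b). W.h.p., for all triples,

$$\Big|\frac1L\sum_{t>J}G_t-\mu(G1_{\mathcal E})\Big|\le\frac{\ell^{14}S_{jk}\sqrt\gamma}{L\sqrt h}\le\frac{\ell^{16}S_{jk}}{\sqrt{hL}} .$$

By (11) and the Cauchy–Schwarz inequality, $|\mu(G1_{\mathcal E})-\mu(G)|\le S_{jk}/(n\sqrt h)$ for large $n$.

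We next insert the estimated parameters. Let $\varepsilon_n=\ell^C/\sqrt n$. On $\mathcal E_t$ and the event of Lemma 2(c), the ratios $\hat W_{t,j}/W_{t,j}$, $\hat p(X_t)/p(X_t)$ and $\hat S_{jk}/S_{jk}$ are $1+O(\varepsilon_n)$. Also $|\hat F_k-F_k|=O(\varepsilon_n)$ on $[-M,M]$. W.h.p., then, $\hat L/L=1+O(\varepsilon_n)$ and

$$\Big|\hat L\hat b_{hjk}-\sum_{t>J}G_t\Big|\le C\ell^4\varepsilon_n\sum_{t>J}\sum_{h'\in\mathcal H}\sum_{i=0}^J|\kappa_{h'}(X_t)|W_{t,i}.$$

By (8) and $E_yW_i=1$, the triple sum has mean $O(\ell^3\gamma)$. Since $n^{-1/2}\le\psi$, we obtain, w.h.p. and for all triples,

$$|\hat b_{hjk}-b_{hjk}|\le\hat T_{hjk}+\ell^C\psi,\qquad \hat T_{hjk}\le\ell^CS_{jk}/\sqrt{\gamma h}. \tag{16}$$

*Step 5: thresholding.* Soft thresholding at level $T$ is 1-Lipschitz. It maps any number within $T$ of $b$ to within $\min\{|b|,2T\}$ of $b$. In view of (14) and (16), it remains to prove that

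$$\min\{|b_{hjk}|,\ S_{jk}/\sqrt{\gamma h}\}\le\ell^C\psi . \tag{17}$$

For $j>m$ the left side is zero. For $j=0$, use $\min\{h^s,(\gamma h)^{-1/2}\}\le\gamma^{-\varsigma}$.

Let $1\le j\le m$ and $a_j=\min\{1/2,r_j-2\delta\}$. By (4),

$$\log\big(w_{jk}Q_{jk}^{1-r_j+\delta}\big)=\frac{(1-r_j)(|k|+1)^2-(1-r_j+\delta)(|k|-|x|-2)_+^2}{2v_j}\le C_\delta . \tag{18}$$

For $a\in[0,a_j]$, bound the minimum in (17) by the geometric mean with weights $1-2a$ and $2a$. By (15) and (18), the result is at most

$$\ell^C(h^s\nu_j)^{1-2a}(\gamma h)^{-a}\,w_{jk}Q_{jk}^{1-a-\delta}\le\ell^{C+1}(h^s\nu_j)^{1-2a}(\gamma h)^{-a}.$$

Let $h_*=\gamma^{-1/(2s+1)}$. For $h\le h_*$, take $a=0$. For $h\in[h_*,1]$, take $a=a_j$. The factor $(h^s\nu_j)^{1-2a}(\gamma h)^{-a}$ is then monotone in $h$, so we need only check the endpoints.

At $h=h_*$ it is at most $\gamma^{-\varsigma}$. At $h=1$ it equals $\nu_j^{1-2a_j}\gamma^{-a_j}$. This is at most $\gamma^{2\delta}e_n$ if $r_j<1/2$, and at most $\gamma^{-1/2+2\delta}\le\gamma^{-\varsigma}$ otherwise. Hence (17) holds. Q.E.D.

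PROOF OF COROLLARY 1. (a) Here $\gamma\asymp n$. We have $e_n=\gamma^{-r_m}$ if $r_m<1/2$, and $e_n=0$ otherwise.

(b) Apply Theorem 1 with the smallest $j$ for which $r_j\le1/\log n$. Then $\nu_j\ge(\log n)^{-\log\lambda/(2\log\rho)}$, and $\gamma^{-r_j}e^{-C\sqrt{r_j\log n}}$ is bounded below.

(c) Here $\gamma=n^{1-o(1)}$ and, uniformly in $j$,

$$\lambda^j=n^{-\log(1/r_j)/(2\tau+o(1))}.$$

The $r_j$ become dense in $(0,1)$, so $e_n=n^{-\mathcal R(\tau)+o(1)}$. Theorems 1 and 2 give the exponent. Rearranging the inequality $\mathcal R(\tau)\ge\varsigma$ gives $\tau\le\tau_s$.

(d) Take $\tau'\in(\tau,\tau_s)$. For large $n$ and all roots in the interval, $\lambda^j\le\gamma^{-\log(1/r_j)/(2\tau')}$. Hence $e_n\le C\gamma^{-\mathcal R(\tau')}$. The function minimized in $\mathcal R(\tau')$ is continuous on $(0,1/2]$, exceeds $\varsigma$ there, and diverges at zero. Thus $\mathcal R(\tau')>\varsigma$. Since $\gamma\ge\sqrt n$, Theorem 2 with small $\delta$ completes the proof. Q.E.D.

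PROOF OF THEOREM 3. *Lower bound.* The first alternative in the proof of Theorem 1 gives $n^{-\varsigma}$. In the second, take

$$j=m,\qquad u^2=2\log(n/c_1),\qquad \Delta_t=c_1\Pi^{-1/q}1\{V_{t,m}\ge z\},\qquad f_1\equiv c_1\Pi^{1-1/q}.$$

Then $\|\epsilon'_t\|_q\le2c_1$. The auxiliary data agree under the two hypotheses unless $X_t\in\mathcal D_x$ and $V_{t,m}\ge z$ for some $t$. By (6), $TV\le m\Pi+Cc_1$, which is at most $1/4$ for small $c_1$ and large $n$. By (7), $f_1\ge n^{-(1-1/q)r_m-o(1)}$. Step 3 of that proof applies unchanged.

*Upper bound.* Use (2) with the single lag $j=m$, omit the index $(0,0)$, and redefine

$$U_{t,mk}=W_{t,m}\chi_k(X_{t-m}),\qquad S_{mk}=w_{mk}^{1-1/q}Q_{mk}^{1/2-1/q}.$$

No truncation is needed. By Lemma 1(b), the population coefficients are

$$b_{hmk}=\int\kappa_h(y)\,E\big[\chi_k(Z_m(y))\{f(y)+\alpha(y)\epsilon\}\big]\,dy,$$

and they satisfy (14). Abbreviate $w=w_{mk}$ and $Q=Q_{mk}$. For $y\in\mathcal D_x$ we have $P(|Z_m(y)-k|\le1)\le wQ$. Hölder's inequality therefore gives

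$$|b_{hmk}|\le Ch^s(wQ)^{1-1/q},\qquad E_y[U_{mk}^2Y^2]\le Cw(wQ)^{1-2/q}=CS_{mk}^2 .$$

Moreover, $E_y[W_m|Y|]\le C$. Step 4 of the proof of Theorem 2 now yields (16), with $n^{-1/2}$ in place of $\psi$. In that step, $W_{t,m}|Y_t|$ replaces $\ell^4W_{t,i}$ in the bound on the plug-in error.

The geometric mean in Step 5 becomes

$$Ch^{s(1-2a)}(\gamma h)^{-a}\big(wQ^{1-a/(1-1/q)}\big)^{1-1/q}.$$

By (18), the last factor is bounded for $0\le a\le\min\{1/2,(1-1/q)(r_m-\delta)\}$. The same comparison of endpoints shows that the error is at most $\ell^C(n^{-\varsigma}+n^{-(1-1/q)(r_m-\delta)})$ w.h.p. Q.E.D.

PROOF OF THEOREM 4. Let $m$ be as in (3), so that $\lambda^m\asymp n^{-1/2}$ and $\rho^{-m}\asymp n^{\log\rho/(2\log\lambda)}$.

*Lower bound.* Take $Y_t=\omega_t+\Delta_t$ for all $t$. Then (5) holds without the indicator, and the first alternative in the proof of Theorem 1 gives $n^{-\varsigma}$. For the other term, set

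$$a=c_1\min\{1,\lambda/\rho\}^m,\qquad\Delta_t=a\{\cos(X_t-x)-\cos(V_{t,m}-x)\}.$$

Here $f_1(y)=a\{\cos(y-x)-E\cos(V_{t,m}-x)\}$, so $f_1(x)\ge a(1-e^{-\sigma^2/2})$.

The increments of $\epsilon'_t$ satisfy $|d_{t,j}|\le a\rho^{j-1}(|\eta_{t-j+1}|+\sigma)$ for $j\le m$, and vanish for $j>m$. Since $a\rho^{j-1}\le c_1\lambda^{j-1}$ for $j\le m$, Assumption 1(iii) holds when $c_1$ is small. Finally,

$$\sum_tE\Delta_t^2\le a^2\sum_tE(X_t-V_{t,m})^2\le Ca^2(1+n\rho^{2m})\le Cc_1^2 .$$

Thus no estimator improves on the order $a$, which has the stated exponent.

*Upper bound.* If $\rho\le\lambda$, the exponent is zero and the estimator $0$ suffices. Otherwise, let $\epsilon'_t=E[\epsilon_t|\mathcal G_{t,m}]$ and $G_t=\Gamma_t\{f(X_t)+\epsilon'_t\}$.

The variables $G_t$, $t>m$, are functions of $X_1,\zeta_2,\zeta_3,\ldots$, and the density of $X_1$ is at most $C\bar p$. At the cost of a constant, we may therefore bound their mean squared error under stationarity.

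Let $B(y)=E_y\epsilon'=E[\epsilon'/W_m]$. Differentiating gives

$$B'(y)=-\theta\rho^{-m}E_y[(X_{t-m}-\rho^my)\epsilon'].$$

We also have $E_y[X_{t-m}-\rho^my]=0$ and $\int\bar pB=0$. By the bound on Mills' ratio, $|H|\le C\bar p$, so $HB$ and its derivative are integrable. Integration by parts yields

$$EG_t=\int K_h(y-x)\{f(y)+B(y)\}\,dy+\int HB'=\int K_h(y-x)f(y)\,dy=f(x)+O(h^s).$$

All moments of $f(X_t)+\epsilon'_t$ are bounded. By Hölder's inequality, $\|G_t\|_2\le n^{o(1)}(h^{-1/2}+\rho^{-m})$. The maximal correlation of a Gaussian pair equals the absolute value of its correlation, so $|Corr(G_t,G_{t+i})|\le\rho^{i-m}$ for $i>m$. The average of the $G_t$ thus has standard deviation at most

$$n^{-1/2+o(1)}(h^{-1/2}+\rho^{-m}). \tag{19}$$

Replacing $\epsilon'_t$ by $\epsilon_t$ costs at most $\max_t\|\Gamma_t\|_2\|\epsilon_t-\epsilon_t'\|_2$ in mean. This is again of order (19).

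Finally, $H/\bar p$ is locally Lipschitz in $\theta>0$, uniformly in $y$ and $h$. This is clear on $\mathcal D_x$. To the right and left of $\mathcal D_x$, the ratio equals $\mp\int_0^\infty e^{-\theta(u^2/2\pm uy)}du$, with $\pm y$ bounded below. W.h.p. $\max_t|X_t|\le\ell$, and Lemma 2(c) then gives

$$|\hat\Gamma_t-\Gamma_t|\le\ell^Cn^{-1/2}\big(|K_h(X_t-x)|+\rho^{-m}\big).$$

The plug-in error is therefore also of order (19). Adding $h^s$ to (19) gives the stated exponent. Q.E.D.
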